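# Almost Everywhere Hölder Continuity of Weakly η-Monotone Mappings with Rough Nondegenerate Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding obtained parallel existence theorems for generalized vector quasi-variational-like inequalities with η-monotone and with weakly η-monotone set-valued mappings. We ask how much regularity these two hypotheses force. We work in $\mathbb R^n$, with bounded values and kernels $\eta(y,x)=A(x)(y-x)$, where $A$ is continuous and invertible. The scalarizations of an η-monotone mapping are then differentiable almost everywhere. For a weakly η-monotone mapping and an α-Hölder kernel, the support function in each fixed direction is Hölder at almost every point, with every exponent below $\min\{\alpha,1/2\}$. This is the best bound that is independent of $n$. For merely continuous kernels every exponent below $1/(n+1)$ is valid, but no positive exponent is valid in all dimensions.

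**Keywords**—Variational-like inequality, Weakly η-monotone mapping, Support function, Hölder exponent, Mignot's theorem.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. Konnov and Yao [2] treated them for weakly monotone set-valued mappings, where a given $u\in T(x)$ has to be monotonically related to only one element of $T(y)$. Ding [3] replaced $y-x$ by a kernel $\eta(y,x)$ that is affine in $y$, continuous in $x$ and zero on the diagonal, with no skew-symmetry required. He proved existence theorems with the same conclusion for η-monotone and for weakly η-monotone mappings. In the scalar case with $\eta(y,x)=y-x$, weak monotonicity is, up to sign, the relaxed one-sided Lipschitz condition with constant zero [4,5].

Ordinary monotonicity forces regularity: by Mignot's theorem [6], a monotone mapping on an open subset of $\mathbb R^n$ is differentiable almost everywhere. Finer results are in [7]. Monotonicity with variable coefficients has been studied in optimal transport, where rectifiability [8] and almost everywhere single-valuedness [9] are known. All these results use the monotonicity inequality for every pair of points of the graph. We know of no corresponding estimate under Ding's weak condition.

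In this paper we ask what remains of Mignot's theorem for Ding's two classes, assuming bounded values and a nondegenerate kernel on a convex body in $\mathbb R^n$. For η-monotone mappings the roughness of the kernel has no effect (Theorem 3.2). For weakly η-monotone mappings and α-Hölder kernels there is a transition at $\alpha=1/2$. Above it, the almost everywhere Hölder exponent of the support functions is $1/2$, as for the kernel $y-x$. Below it, the exponent can drop to α (Theorems 3.1 and 4.1). The drop to exactly α occurs in the plane for α near $1/2$, and in high dimension for every $\alpha<1/2$.

Several ideas are borrowed. Lemma 3.1 uses cone-monotone functions, as in [10]. Lemma 3.2 is an estimate of Young's type, similar in spirit to [11]. Theorem 3.2 adapts the Minty parametrization used in [6–8]. The examples exploit families of lines that distort volume, as do Nikodym sets and Katok's example [12].

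## 2. PRELIMINARIES

Let $E=\mathbb R^n$, $n\ge2$, and let $X\subset E$ be convex with nonempty interior. Let $F$ be a real topological vector space, $D\subset F$ a convex cone and $D^*$ its dual cone. Let $T:X\to 2^{L(E,F)}$ have nonempty values. The problem studied in [3] is to find $\hat x\in G(\hat x)$ such that

$$\forall y\in G(\hat x)\ \ \exists \hat u\in T(\hat x):\quad \langle \hat u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x). \tag{1}$$

There $D$ is the convex hull $C_+$ of the cones $C(x)$.

**Definition 2.1.** A *kernel* is a mapping $\eta:X\times X\to E$ that is affine in the first argument, continuous in the second, and zero on the diagonal. Equivalently, $\eta(y,x)=A(x)(y-x)$ for a continuous matrix function $A$. The kernel is *nondegenerate* if every $A(x)$ is invertible. It is *of class $C^\alpha$*, $0<\alpha\le1$, if $A$ is locally α-Hölder.

**Definition 2.2.** (See [3].) $T$ is *$D$-η-monotone* if $\langle v-u,\eta(y,x)\rangle\in D$ for all $x,y\in X$, $u\in T(x)$ and $v\in T(y)$. It is *weakly $D$-η-monotone* if, for all $x,y\in X$ and $u\in T(x)$, this holds for some $v\in T(y)$.

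Fix $f\in D^*$ and put

$$S(x)=\{f\circ u:u\in T(x)\}\subset\mathbb R^n,\qquad h(x,d)=\sup_{u\in T(x)}f(\langle u,d\rangle).$$

Hemicontinuity is defined in [3] through the functions $h(\cdot,d)$. We say that $T$ has *bounded values* if every $S(x)$ is bounded. This holds under either of the compactness assumptions of [3]. Weak $D$-η-monotonicity implies

$$h(x,\eta(y,x))\le h(y,\eta(y,x)),\qquad \forall x,y\in X. \tag{2}$$

The converse holds when $F=\mathbb R$, $D=[0,\infty)$, $f$ is the identity and the values are compact.

**Special Cases.**

(I) If $A$ is the identity, Definition 2.2 gives the notions of [2].

(II) If $\eta=0$, every mapping is $D$-η-monotone. Thus nondegeneracy cannot be omitted below.

**Definition 2.3.** A function $g$ is *γ-Hölder at $x$* if $g(y)-g(x)=O(|y-x|^\gamma)$ as $y\to x$. We write $g_r^+(x)$ and $g_r^-(x)$ for the supremum and infimum of $g$ on the open ball $B(x,r)$. These functions are semicontinuous, hence measurable. We put

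$$\Omega_g(r)=\int (g_r^+-g_r^-)\,dx.$$

The letter $K$ denotes constants that may change from line to line.

**Lemma 2.1.** *Let η be nondegenerate and let $T$ be weakly $D$-η-monotone with bounded values. Let $d\ne0$ and $x_0\in\operatorname{int}X$. Then there exist a bounded, compactly supported function $g$ equal to $h(\cdot,d)$ near $x_0$, a field $b$ of unit vectors on $\mathbb R^n$, and a constant $L$ such that*

$$g\big(x+s(b(x)+v)\big)\ge g(x)-L(s+|v|),\qquad\forall x,v\in\mathbb R^n,\ s\ge0. \tag{3}$$

*If η is of class $C^\alpha$, then $b$ is α-Hölder on $\mathbb R^n$.*

**Proof.** Take a closed ball $U$ about $x_0$ lying in the interior of a simplex with vertices $y_i\in X$. For $x\in U$ and $u\in S(x)$, (2) gives

$$\langle A(x)^{\top}u,y_i-x\rangle\le h(y_i,A(x)(y_i-x))\le K.$$

Hence $S$ is bounded on $U$, and the functions $h(x,\cdot)$, $x\in U$, are uniformly Lipschitz.

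On $U$ put $b(x)=A(x)^{-1}d/|A(x)^{-1}d|$, and extend $b$ by composing with the projection onto $U$. Suppose that $x$ and $y=x+s(b(x)+v)$ lie in $U$, with $s>0$. Then $\eta(y,x)$ is a positive multiple of $d+v'$, where $|v'|\le K|v|$. By (2), $h(y,d)\ge h(x,d)-K|v|$.

Let $g=\chi h(\cdot,d)$, where $\chi\ge0$ is a Lipschitz cutoff supported in $\operatorname{int}U$ and equal to 1 near $x_0$. Then (3) holds for small $s$ and $|v|$. Since $g$ is bounded, it holds for all $s$ and $v$ after enlarging $L$. ∎

The next lemma goes in the opposite direction. In it, and throughout Section 4, we write $x=(t,z)\in\mathbb R\times\mathbb R^k$ with $k=n-1$, and $|\cdot|$ is the maximum norm.

**Lemma 2.2.** *Let $X=[0,1]^n$. Let $\beta:X\to\mathbb R^k$ and $g_j:X\to\mathbb R$, $j\ge0$, be continuous, with $g_0=t$. Suppose that $|g_j-g_{j-1}|\le a_j$, $0<\delta_j\le1$, $\sum a_j/\delta_j<\infty$, and that for $j\ge1$*

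$$g_j(y)\ge g_j(x)\quad\text{whenever}\quad y=x+s(1,e),\quad s>0,\quad |e-\beta(x)|\le\delta_j. \tag{4}$$

*For $y=(t',z')$ put $\eta(y,x)=\big(t'-t,\ z'-z-(t'-t)\beta(x)\big)$. Then η is a nondegenerate kernel. There is a Hausdorff continuous, weakly $[0,\infty)$-η-monotone mapping $T$ with compact convex values such that $h(\cdot,(1,0))-\lim g_j$ is constant.*

**Proof.** The matrix $A(x)$ is triangular with unit diagonal. Put $\tilde g_j=g_j+\sum_{i\le j}a_i$, so that $0\le\tilde g_j-\tilde g_{j-1}\le2a_j$. Put $c_j=\sum_{i>j}2a_i/\delta_i$ and

$$h(x,(s,v))=\sup_{j\ge0}\big[s\,\tilde g_j(x)+c_j|v|\big].$$

This function is jointly continuous and sublinear in $(s,v)$. It is therefore the support function of a Hausdorff continuous mapping $T$ with compact convex values. Also $h(\cdot,(1,0))=\lim\tilde g_j$.

Let $(s,v)=\eta(y,x)$. If $j\ge1$ and either $s\le0$ or $|v|>\delta_js$, the $j$th term does not exceed the preceding one and may be omitted. Each remaining term is at least as large at $y$ as at $x$. For $j\ge1$ this is (4), and for $j=0$ the difference is $s^2$. This proves (2). ∎

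## 3. REGULARITY OF WEAKLY η-MONOTONE MAPPINGS

In the first two lemmas, $g$ is bounded and compactly supported, $|b|=1$, (3) holds, and $0<r\le1$.

**Lemma 3.1.** $\Omega_g(r)\le Kr^{1/(n+1)}$.

**Proof.** Let $0<\theta\le1$, and let $e_1,\dots,e_m$ be a θ-net of the unit sphere with $m\le K\theta^{1-n}$. Define $g_i(y)$ as the larger of $\inf g$ and

$$\sup\{g(x)-Ls:\ |b(x)-e_i|\le\theta,\ y=x+s(e_i+v),\ s\ge0,\ |v|\le\theta\}.$$

By (3), $g\le\max_i g_i\le g+2L\theta$. Since the cone of vectors $s(e_i+v)$ is convex,

$$g_i(y+s(e_i+v))\ge g_i(y)-Ls,\qquad s\ge0,\ |v|\le\theta.$$

With $\ell=2r/\theta$ this gives $(g_i)^+_r(x)\le(g_i)_r^-(x+\ell e_i)+L\ell$. The $g_i$ are uniformly bounded, so the integral of $(g_i)_r^+-(g_i)_r^-$ over a fixed large ball is at most $K\ell$. Summing over $i$, we obtain

$$\Omega_g(r)\le K\theta+Kr\theta^{-n}.$$

Take $\theta=r^{1/(n+1)}$. ∎

**Lemma 3.2.** *If $b$ is α-Hölder and $\alpha\ne1/2$, then $\Omega_g(r)\le Kr^{\min\{\alpha,1/2\}}$.*

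**Proof.** Write $\Omega=\Omega_g$. Covering a large ball by smaller ones shows that $\Omega(\lambda r)\le K_\lambda\Omega(r)$ for $\lambda\ge1$. We may assume that $r=2^{-N}$.

Let $b_r$ be a mollification of $b$ at scale $r$. Then $|b-b_r|\le Kr^\alpha$, $|Db_r|\le Kr^{\alpha-1}$, and $b_r$ is α-Hölder uniformly in $r$. Fix $c_0\in(0,1)$ so small that $|\ell Db_r|\le1/2$ whenever $0<\ell\le c_0r^{1-\alpha}$. For such $\ell$, the map $\Psi(x)=x+\ell b_r(x)$ is a diffeomorphism.

If $x'\in B(x,r)$ and $y'\in B(\Psi(x),r)$, then $y'=x'+\ell(b(x')+v)$ with

$$|v|\le 2r/\ell+Kr^\alpha\le Kr/\ell.$$

Hence (3) gives $g_r^+\le g_r^-\circ\Psi+K(\ell+r/\ell)$. Put $u=g_r^-$ and $m=\det D\Psi^{-1}-1$. Integration over a fixed large ball yields

$$\Omega(r)\le K(\ell+r/\ell)+\int u\,m\,dx. \tag{5}$$

Clearly $\|m\|_\infty\le K\ell r^{\alpha-1}$. We next estimate the averages of $m$. Let $Q$ be a cube of side $R\in[r,1]$, and let $x_0$ be the preimage of its center. On $B(x_0,2\sqrt nR)$, which contains $\Psi^{-1}(Q)$, the map Ψ differs from the translation by $\ell b_r(x_0)$ by at most $K\ell R^\alpha$. So $\Psi^{-1}(Q)$ differs from a translate of $Q$ only within distance $K\ell R^\alpha$ of the boundary of that translate. Therefore

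$$\Big|\int_Qm\,dx\Big|=\big||\Psi^{-1}(Q)|-|Q|\big|\le K\ell R^{\alpha-1}|Q|.$$

Let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$. For $0\le j\le N$ we have

$$\|E_jm\|_\infty\le K\ell\,2^{j(1-\alpha)},\qquad \|u-E_ju\|_1\le\Omega\big((1+\sqrt n)2^{-j}\big)\le K\Omega(2^{-j}).$$

Moreover,

$$\int um=\int E_0u\,E_0m+\sum_{j<N}\int(E_{j+1}u-E_ju)\,E_{j+1}m+\int(u-E_Nu)\,m.$$

Thus (5) becomes

$$\Omega(2^{-N})\le K(\ell+2^{-N}/\ell)+K\ell\sum_{j=0}^N2^{j(1-\alpha)}\Omega(2^{-j}). \tag{6}$$

Suppose that $\alpha<1/2$. Put $W_N=\max_{j\le N}2^{j\alpha}\Omega(2^{-j})$, which is finite, and take $\ell=cr^{1-\alpha}$ with $c\le c_0$. Since $1-2\alpha>0$, (6) gives $W_N\le K/c+KcW_N$, with $K$ independent of $c$ and $N$. Choosing $c$ small bounds $W_N$.

Suppose that $\alpha>1/2$. Apply the first case with an exponent in $(1-\alpha,1/2)$. It shows that the sum in (6) is bounded independently of $N$. Now take $\ell=c_0r^{1/2}$. ∎

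We can now prove the regularity theorems. Neither requires hemicontinuity or convex values.

**Theorem 3.1.** *Let η be a nondegenerate kernel and let $T$ be weakly $D$-η-monotone with bounded values. Fix $f\in D^*$ and $d\in\mathbb R^n$. Then at almost every point of $X$:*

1. *$h(\cdot,d)$ is γ-Hölder for every $\gamma<1/(n+1)$;*
2. *if η is of class $C^\alpha$, then $h(\cdot,d)$ is γ-Hölder for every $\gamma<\min\{\alpha,1/2\}$.*

**Proof.** The assertion is local and $\partial X$ is null, so we may pass to the function $g$ of Lemma 2.1. For each γ in the stated ranges, Lemmas 3.1 and 3.2 give $\sum_N2^{N\gamma}\Omega_g(2^{-N})<\infty$. If $\alpha=1/2$, we apply Lemma 3.2 with an exponent in $(\gamma,1/2)$. Hence

$$2^{N\gamma}\big(g^+_{2^{-N}}-g^-_{2^{-N}}\big)\to0\quad\text{almost everywhere.}$$

Let γ run through a sequence increasing to the stated bound. ∎

**Theorem 3.2.** *Let η be a nondegenerate kernel, let $T$ be $D$-η-monotone with bounded values, and let $f\in D^*$. For almost every $x\in X$, the set $S(x)$ is a single point $u$, and there is a matrix $B$ such that*

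$$\sup_{v\in S(y)}|v-u-B(y-x)|=o(|y-x|).$$

**Proof.** By Theorem 3.1, at almost every interior point $x$ the functions $h(\cdot,\pm d)$ are continuous for all coordinate vectors $d$. For $y=x+sA(x)^{-1}d$ with small $s>0$, monotonicity gives $h(x,d)\le-h(y,-d)$. Letting $s\to0$, we see that $S(x)$ is a single point. The same continuity shows that $S(y)$ converges to this point as $y\to x$.

Work in a ball about $x_0$ on which $\|A(x_0)^{-1}A(x)-I\|\le1/2$, and replace $S$ by $A(x_0)^\top S$. For $u\in S(x)$ and $v\in S(y)$ we then have

$$\langle v-u,y-x\rangle\ge-\tfrac12|v-u|\,|y-x|,\qquad\text{hence}\qquad |(y+v)-(x+u)|^2\ge\tfrac12|y-x|^2.$$

So $J(x+u)=x$ defines a Lipschitz map, which we extend to $\mathbb R^n$. By Rademacher's theorem and the area formula, $J$ maps the set where $DJ$ is undefined or singular to a null set. Thus $DJ(x+u)$ exists and is invertible for almost every $x$.

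At such a point of continuity, put $w=(y+v)-(x+u)$. Then $w\to0$ as $y\to x$, uniformly in $v\in S(y)$, and $y-x=DJ(x+u)w+o(|w|)$. Solving for $w$ proves the assertion. ∎

**Remark 3.1.** Theorem 3.2 extends Mignot's theorem to all continuous nondegenerate kernels. No modulus of continuity of the kernel is needed. We show next that the dependence on α in Theorem 3.1 is real.

## 4. SHARPNESS OF THE EXPONENT

A bounded monotone function can have a large slope on only a small part of a line. If the lines spread apart along those parts, however, the slope can be large on most of the space. We first describe one step of this amplification and then iterate it.

On $[0,1]\times\mathbb T^k$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, consider the probability measure

$$dP=d\tau\prod_{i=1}^k\Big(1+\frac\tau4\cos\xi_i\Big)\frac{d\xi_i}{2\pi}.$$

For fixed τ, it is the law of ξ when $\xi+\frac\tau4\sin\xi$ is uniformly distributed, the sine being taken coordinatewise. Given τ, the variables $\cos\xi_i$ are independent with mean $\tau/8$.

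**Definition 4.1.** Let $0<\varepsilon<1\le\Lambda$. An *$(\varepsilon,\Lambda)$-block* consists of a $C^1$ function $p$ and a positive function $q$ on $[0,1]\times\mathbb T^k$ such that:

(a) $|p|\le\frac14\min\{\tau,1-\tau\}$, and $p=0$, $q\le1$ wherever $\min\{\tau,1-\tau\}\le\varepsilon$;

(b) $q\le\Lambda$, and $p$ and $\log q$ are Λ-Lipschitz for the maximum norm;

(c) $1+\partial_\tau p+\nabla_\xi p\cdot v\ge q+\varepsilon$ whenever $|v|\le\varepsilon$;

(d) if $q(\tau,\xi)>1$, then $|p(\tau,\xi')-p(\tau,\xi)|\ge\varepsilon$ for some $\xi'$.

Its *gain* is $\Gamma=\int\log q\,dP$.

**Lemma 4.1.**

1. *There are ε and Λ such that, for every $k\ge1$, some $(\varepsilon,\Lambda)$-block has $\Gamma\ge2\varepsilon$.*
2. *For $0<\nu<1$ there are ε and $K_\nu$ such that, for every $\Lambda\ge10$ and all large $k$, some $(\varepsilon,\Lambda)$-block has $\Gamma\ge(1-\nu/4)\log\Lambda-K_\nu$.*

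**Proof.** Let $\omega\ge0$ be a nonzero smooth function with compact support in $(0,1)$ and $|\omega'|\le1/8$.

(1) Put $p=-\lambda\omega(\tau)\cos\xi_1$. Integration by parts gives

$$\int\log(1+\partial_\tau p)\,dP=\frac\lambda8\int_0^1\omega\,d\tau+O(\lambda^2).$$

Fix $\lambda\in(0,1)$ for which this is positive. Then fix $\delta\in(0,1/4)$ so that $q=1+\partial_\tau p-\delta$ has positive gain. If $q>1$, then τ lies in the compact set $\{\lambda|\omega'|\ge\delta\}$, on which ω has a positive minimum. All the requirements now hold for small $\varepsilon\le\delta/2$ and large Λ.

(2) Choose ω and $\delta\in(0,1)$ so that $\omega\ge2\delta$ on a set of measure at least $1-\nu/8$. Put $N=\Lambda/10$ and

$$\Theta=\tau-\frac8k\sum_{i=1}^k\cos\xi_i,\qquad p=\omega(\tau)\arctan(N\Theta),\qquad q=\frac12+\frac{N(\omega(\tau)-\delta)_+}{2(1+N^2\Theta^2)}.$$

Property (a) holds for small ε. Property (b) holds because Θ is 9-Lipschitz and $\omega\le1/16$. For $|v|\le1/16$, the derivative of Θ in the direction $(1,v)$ is at least $1/2$, so

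$$1+\partial_\tau p+\nabla_\xi p\cdot v\ge1-\frac\pi{16}+\frac{N\omega}{2(1+N^2\Theta^2)}\ge q+\frac14.$$

This gives (c). If $q>1$, then $\omega>\delta$. As ξ varies, Θ takes both values $\tau\pm8$, so (d) holds for $\varepsilon\le\delta$. Thus ε depends only on ν.

Under $P$, the variable Θ has mean zero and variance at most $64/k$. For large $k$, Chebyshev's inequality gives $P(|\Theta|>1/N)\le\nu/8$. Hence $q\ge N\delta/4$ with probability at least $1-\nu/4$, while $q\ge1/2$ everywhere. The bound for Γ follows. ∎

**Lemma 4.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\alpha<1/2$ and $\nu=\alpha/(1-\alpha)$. Suppose that an $(\varepsilon,\Lambda)$-block and a positive integer ρ satisfy*

$$\rho^{-\nu/3}\le c\varepsilon,\qquad\Lambda\le\rho^{1-2\nu/3},\qquad\Gamma\ge(1-\nu)\log\rho+\varepsilon. \tag{7}$$

*Then there are β and $g_j$ as in Lemma 2.2 such that β is α-Hölder and, at every point of a set of positive measure, $g=\lim g_j$ is not γ-Hölder for any $\gamma>\alpha$.*

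**Proof.** By (7), each of $\rho^{-\nu}$, $\Lambda/\rho$ and $\Lambda^2\rho^{\nu-2}$ is at most $c\varepsilon$. All smallness conditions below follow from this, and $K$ denotes absolute constants. We construct the functions on $[0,1]\times\mathbb R^k$ and restrict them to $X$ at the end.

*Step 1. The field β.* The interval of order 0 is $[0,1]$. Divide each interval of order $j-1$ into ρ equal cells. In each cell, the concentric closed interval of relative length $1-(j+1)^{-2}$ is an interval of order $j$. Its length $\ell_j$ satisfies

$$\tfrac12\rho^{-j}\le\ell_j\le\rho^{-j},\qquad \ell_j\le\ell_{j-1}/\rho.$$

The unions $I_j$ of these intervals decrease to a set $I_\infty$ of measure $1/2$. A *slab of order $j$* is the product of an interval of order $j$ with $\mathbb R^k$. Put $\theta_j=\rho^{-\nu j}$ and $w_j=\theta_j\ell_j$, so that $\theta_j$ is comparable to $w_j^\alpha$.

Starting from $\beta_0=0$, we construct $\beta_j$ with two properties on every slab of order $j$:

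- $\beta_j$ is $1/\ell_j$-Lipschitz in $z$;
- $\beta_j$ is constant along each line $s\mapsto x+s(1,\beta_j(x))$.

On the slab over an interval $[t_0,t_0+\ell_j]$ of order $j$, put

$$V(\zeta)=\beta_{j-1}(t_0,\zeta)+\tfrac14\theta_j\sin(\zeta/w_j).$$

This map is $1/(2\ell_j)$-Lipschitz. The equation

$$z=\zeta+(t-t_0)V(\zeta) \tag{8}$$

therefore has a unique solution $\zeta(t,z)$, which is 2-Lipschitz in $z$. Put $\beta_j=V(\zeta)$. Both properties hold.

The point $z'=\zeta+(t-t_0)\beta_{j-1}(t_0,\zeta)$ satisfies $|z'-z|\le w_j/4$ and $\beta_{j-1}(t,z')=\beta_{j-1}(t_0,\zeta)$. Hence $\Delta_j=\beta_j-\beta_{j-1}$ satisfies $|\Delta_j|\le\theta_j/2$. Extend $\Delta_j$ linearly in $t$ over the two margins of each cell so that it vanishes at the ends of the cell. Set $\Delta_j=0$ outside the cells.

Then $\beta=\sum\Delta_j$ satisfies $|\beta-\beta_j|\le\theta_{j+1}$, and $|\beta_j|\le1$. On the slabs, the two properties show that $\Delta_j$ is $K/\ell_j$-Lipschitz in $(t,z)$. The same holds on the margins, because $(j+1)^2\theta_j\le K$. Therefore

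$$|\beta(x)-\beta(y)|\le K\sum_j\theta_j\min\{1,|x-y|/w_j\},$$

and β is α-Hölder.

*Step 2. The functions $g_j$.* On a slab of order $j$, put $\tau=(t-t_0)/\ell_j$ and $\xi=\zeta/w_j$. Let $p_j$ and $q_j$ be the values of $p$ and $q$ at $(\tau,\xi)$. Set $M_j=\rho^{(1-\nu)j}/(j+1)^2$, $\mu_0=1$ and $g_0=t$. On these slabs define

$$\mu_j=\min\{\mu_{j-1}q_j,\ M_j\},\qquad\psi_j=\ell_j\mu_{j-1}p_j.$$

Put $\psi_j=0$ elsewhere and $g_j=g_{j-1}+\psi_j$. By (a), $\psi_j$ is continuous, and $|\psi_j|\le\ell_jM_{j-1}\le\theta_j/j^2$. The summability condition of Lemma 2.2 thus holds with $a_j=\theta_j/j^2$ and $\delta_j=\theta_{j+1}$. By (b) and induction,

$$\log\mu_j\ \text{ is }\ 4\Lambda/w_j\text{-Lipschitz in }z. \tag{9}$$

Call a segment with direction $(1,e)$ a *$j$-segment* if it lies in a slab of order $j$ and $|e-\beta_j|\le4\theta_{j+1}$ all along it. By the two properties of $\beta_j$, it suffices that $|e-\beta_j|\le2\theta_{j+1}$ at one of its points. Every $j$-segment is a $(j-1)$-segment.

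Along a $j$-segment we have $|d\zeta/dt|\le2|e-\beta_j|\le8\theta_{j+1}$. Hence $|d\xi/d\tau|\le8\rho^{-\nu}\le\varepsilon$. We claim that, almost everywhere along it,

$$\Big|\frac{d}{dt}\log\mu_j\Big|\le\frac{2\Lambda}{\ell_j},\qquad\frac{dg_j}{dt}\ge\mu_j. \tag{10}$$

The first bound follows from (b) by summing $\Lambda/\ell_i$ over $i\le j$. The second follows by induction from (c):

$$\frac{dg_j}{dt}\ge\mu_{j-1}\Big(1+\frac{dp_j}{d\tau}-\frac{2\Lambda}\rho\Big)\ge\mu_{j-1}q_j\ge\mu_j.$$

*Step 3. Proof of (4).* Let $d_j(x)$ be the distance from $t$ to the complement of $I_j$. On a slab of order $i$ we claim that

$$\sum_{l>i}|\psi_l|\le\tfrac12\mu_id_{i+1}. \tag{11}$$

Let $l>i$ be the first index with $d_l>\varepsilon\ell_l$ at the given point. If there is none, the sum vanishes by (a). Otherwise (a) shows that the earlier terms vanish, that $\mu_{l-1}\le\mu_i$, and that $|\psi_l|\le\frac14\mu_id_l$. By (b), the later terms add up to at most

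$$\mu_i\ell_l\sum_{m\ge1}(\Lambda/\rho)^m\le\tfrac14\varepsilon\mu_i\ell_l\le\tfrac14\mu_id_l.$$

Since $d_l\le d_{i+1}$, (11) follows.

Now let $y=x+s(1,e)$, with $s>0$ and $|e-\beta(x)|\le\theta_{j+1}$. Let $i\le j$ be the largest order for which $x$ and $y$ lie in a common slab. Since $|e-\beta_i(x)|\le2\theta_{i+1}$, the segment $[x,y]$ is an $i$-segment. If $i=j$, then (10) gives (4).

If $i<j$, the segment contains a point whose time is outside $I_{i+1}$. Hence $d_{i+1}(x)+d_{i+1}(y)\le s$. By (10), $\mu_i$ changes by a factor of at most 2 along any piece of duration at most $\ell_{i+1}$. Integrating (10) over the initial and final pieces, we obtain

$$g_i(y)-g_i(x)\ge\tfrac12\mu_i(x)d_{i+1}(x)+\tfrac12\mu_i(y)d_{i+1}(y).$$

Together with (11), this gives $g_j(y)\ge g_j(x)$.

*Step 4. The bound $M_j$ is reached infinitely often.* Fix $t\in I_j$ and let $z$ be uniformly distributed in a cube of side $2\pi w_j$. On this cube, the term $(t-t_0)\beta_{j-1}(t_0,\zeta)$ in (8) varies by at most $4\pi w_j/\rho$. Thus

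$$\xi+\tfrac\tau4\sin\xi=z/w_j-\text{const}+\text{error},\qquad|\text{error}|\le4\pi/\rho.$$

So ξ is within $K/\rho$ of a random vector whose law modulo $2\pi$ is that of $P$ given τ. By (b), this changes the mean of $\log q$ by at most $K\Lambda/\rho\le\varepsilon/2$.

Such cubes exhaust $[0,1]^k$ up to measure $o(1)$ as $j\to\infty$. The variable τ is uniform when $t$ is uniform in $I_j$, and $|I_j\setminus I_\infty|\to0$. Since $\log q$ is bounded, the mean of $\log q_j$ over $I_\infty\times(0,1)^k$ is at least $\Gamma-\varepsilon/2-o(1)$.

Fatou's lemma and (7) now give a set $Z\subset I_\infty\times(0,1)^k$ of positive measure on which

$$\limsup_{j\to\infty}\frac1j\sum_{i\le j}\log q_i>(1-\nu)\log\rho.$$

At a point of $Z$ we cannot have $\mu_j=\mu_{j-1}q_j$ for all large $j$, since $\mu_j\le M_j$. Hence $\mu_{j-1}q_j>M_j$ for infinitely many $j$. For large $j$ we have $M_j\ge M_{j-1}\ge\mu_{j-1}$, so at these indices

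$$q_j>1,\qquad\mu_{j-1}\ge M_j/\Lambda. \tag{12}$$

*Step 5. Oscillation of $g$.* Fix $x=(t,z)\in Z$ and a large $j$ satisfying (12). Put $H=\ell_j\mu_{j-1}(x)$. In (d) we may take $|\xi'-\xi|\le\pi$. By (8), there is then a point $x'=(t,z')\in X$ with

$$|z'-z|\le5w_j,\qquad |p_j(x')-p_j(x)|\ge\varepsilon.$$

By (9), the ratio $\mu_{j-1}(x')/\mu_{j-1}(x)$ is within $K\Lambda/\rho$ of 1. Consequently

$$|\psi_j(x')-\psi_j(x)|\ge H(\varepsilon-K\Lambda/\rho),\qquad\sum_{l>j}\big(|\psi_l(x)|+|\psi_l(x')|\big)\le KH\Lambda/\rho.$$

For $i<j$, (b) and (9) show that $\psi_i$ is Lipschitz in $z$ with constant

$$6\Lambda M_{i-1}/\theta_i=6\Lambda\rho^{i-1+\nu}/i^2.$$

Summing over $i<j$ and using (12), we get

$$|g_{j-1}(x')-g_{j-1}(x)|\le K\Lambda w_j\rho^{j-2+\nu}/j^2\le K\Lambda\rho^{\nu-2}\ell_jM_j\le K\Lambda^2\rho^{\nu-2}H.$$

If $c$ is small enough, these three estimates yield

$$|g(x')-g(x)|\ge\frac{\varepsilon H}2\ge\frac{\varepsilon\,\theta_j}{4\Lambda(j+1)^2}.$$

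Since $|x'-x|\le5w_j$ and $\theta_j\ge w_j^\alpha$, the function $g$ is not γ-Hölder at $x$ for any $\gamma>\alpha$. ∎

**Theorem 4.1.** *Let $X=[0,1]^n$, $F=\mathbb R$, $D=[0,\infty)$ and $d=(1,0,\dots,0)$. There are an absolute constant $\alpha_0<1/2$ and integers $n(\alpha)$ such that the following holds whenever*

1. *$\alpha_0\le\alpha\le1$ and $n\ge2$, or*
2. *$0<\alpha<1/2$ and $n\ge n(\alpha)$.*

*There exist a nondegenerate kernel η of class $C^\alpha$ and a Hausdorff continuous, weakly $D$-η-monotone mapping $T$ with compact convex values such that, at every point of a set of positive measure, $h(\cdot,d)$ is not γ-Hölder for any $\gamma>\min\{\alpha,1/2\}$.*

**Proof.** In each case we supply the data for Lemma 2.2.

For $\alpha\ge1/2$, take $\beta=0$, $\delta_j=2^{-j^2}$, $a_j=2^{-j}\delta_j$ and

$$g_j=t+\sum_{i\le j}a_i\cos(z_1/\delta_i^2).$$

Since $\delta_j|\partial_{z_1}g_j|\le1$, condition (4) holds. At any interior point, a suitable change of $z_1$ by at most $\pi\delta_j^2$ changes the $j$th term by at least $a_j$. The earlier terms change by at most $\pi\delta_j^2/\delta_{j-1}=o(a_j)$, and the later terms also change by $o(a_j)$. Finally, $a_j/\delta_j^{2\gamma}\to\infty$ for every $\gamma>1/2$.

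For $\alpha<1/2$ close to $1/2$, take the block of Lemma 4.1(1). Fix ρ with $\rho^{-1/6}\le c\varepsilon$ and $\Lambda\le\rho^{1/3}$. Then (7) holds whenever $1/2\le\nu<1$ and $(1-\nu)\log\rho\le\varepsilon$. This determines $\alpha_0$, and Lemma 4.2 applies.

For arbitrary $\alpha<1/2$, use Lemma 4.1(2) with $\nu=\alpha/(1-\alpha)$ and $\Lambda=\rho^{1-2\nu/3}$. Since

$$(1-\nu/4)(1-2\nu/3)>1-\nu,$$

condition (7) holds for large ρ and then all large $k$. Lemma 4.2 applies again. ∎

**Remark 4.1.** Theorems 3.1 and 4.1 have the following consequences.

1. The best almost everywhere exponent that is independent of the dimension is $\min\{\alpha,1/2\}$, in the sense of a supremum.
2. In every dimension $n\ge2$, all exponents below $1/2$ are guaranteed for nondegenerate kernels of class $C^\alpha$ exactly when $\alpha\ge1/2$.
3. For continuous nondegenerate kernels there is a positive exponent in each dimension, but none common to all dimensions.

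**Remark 4.2.** With $G(x)=X$ and $C(x)=[0,\infty)$, the examples satisfy all the hypotheses of [3, Theorem 3.2] for problem (1). By Theorem 3.1, the example for a given $\alpha<1/2$ is not weakly monotone with respect to any nondegenerate kernel of class $C^{\alpha'}$ with $\alpha'>\alpha$. Thus rough kernels admit mappings that smoother nondegenerate kernels do not.

**Remark 4.3.** We have not determined the best exponent in a fixed dimension when $\alpha<\alpha_0$, nor whether the endpoint exponent itself holds pointwise almost everywhere. Theorem 3.1 bounds that best exponent below by $\max\{\alpha,1/(n+1)\}$.
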